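# On Second-order Conic Representations with a Bounded Number of Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bound of interior point methods for second-order conic optimization (SOCO) depends on the number of Lorentz cones and not on their dimensions. This advantage is lost on passing to semidefinite optimization (SDO). We ask which convex sets can be modelled to arbitrary accuracy with a fixed number of cones. Outside a nowhere dense part of the boundary, this is locally possible exactly where the boundary is real analytic. Near an analytic boundary point of positive curvature in $\mathbb R^d$, we show that $d$ cones suffice, and that this number is best possible. Every convex body with analytic, positively curved boundary needs only a bounded number of cones, and the exponential cone needs exactly two. SDO of bounded order reaches only semialgebraic sets, even in the limit.

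**Keywords.** Second-order conic optimization; Semidefinite representation; Real analytic boundary; Exponential cone; Optimal partition.

**2020 Mathematics Subject Classification.** 90C25, 90C22, 52A27.

## 1. Introduction

Second-order conic optimization (SOCO) is usually placed between linear optimization and semidefinite optimization (SDO). Sampourmahani, Mohammadisiahroudi and Terlaky [16] examine the second inclusion in detail. They carry solutions and optimal partitions through the arrow-head embedding, and they close by discussing why a SOCO problem is better solved in its own form. One reason is that a product of $r$ Lorentz cones has a self-scaled barrier with parameter at most $2r$, whatever the dimensions of the cones [2]. The order of the arrow-head representation is the sum of those dimensions. No other semidefinite representation removes this dependence: Li and Shu [13] prove that the $n$-dimensional ball needs order $\lceil 2\sqrt{n-1}\rceil$.

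This paper determines how much is lost in the embedding. We fix the number of Lorentz cones, let their dimensions grow, and ask which convex sets can be approximated arbitrarily well. For SDO of fixed order, all such sets are semialgebraic. For SOCO, the governing property is real analyticity.

1. Near an analytic boundary point of positive curvature, a convex set in $\mathbb R^d$ needs at most $d$ cones (Theorem 3.4). The entropy function shows that this bound is sharp for every $d\ge2$ (Theorem 5.1).
2. A convex body with analytic, positively curved boundary has $\epsilon$-approximations with a number of cones independent of $\epsilon$, each of dimension $O(\log^{d-1}(1/\epsilon))$ (Theorem 3.5).
3. For every closed convex set with interior, consider the boundary points where boundedly many cones suffice and those where the boundary is analytic. These two sets have the same closure (Theorem 4.2).

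The closest earlier result is due to Scheiderer [18]. Sharpening a theorem of Helton and Nie [10], he gives exact SOCO representations of *semialgebraic* convex bodies with Nash-smooth, positively curved boundary. Our results need no algebraicity, give the sharp local number of cones, and have a converse. In exchange, our representations become exact only when the cones are allowed to be infinite-dimensional.

All Hilbert spaces below are real. For a bounded self-adjoint operator $M$, we write $M\succeq0$ if $M$ is positive semidefinite, and $ee^T$ is the operator $z\mapsto\langle z,e\rangle e$. The letter $K$ denotes a closed convex subset of $\mathbb R^d$, $d\ge2$, with nonempty interior. It is a *body* if it is compact. We put $n=d-1$. "Analytic" means real analytic, and "positive curvature" means that the second fundamental form is definite.

Section 2 sets up the definitions and gives a motivating example. Section 3 constructs representations of analytic sets. Section 4 proves the converse by means of the optimal partition. Section 5 establishes sharpness and makes the comparison with SDO, and Section 6 concludes. The longer proofs are in the appendices.

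## 2. Preliminaries

For a Hilbert space $H$, the Lorentz cone over $H$ is
$$\mathcal L(H)=\{(a,u)\in\mathbb R\oplus H:\ \|u\|\le a\}.$$
The case $H=\{0\}$ is a half-line, so a linear inequality counts as one cone. The set $\{(\lambda,\mu,u):\lambda,\mu\ge0,\ \|u\|^2\le\lambda\mu\}$ is linearly isomorphic to $\mathcal L(\mathbb R\oplus H)$ and also counts as one cone.

**Definition 2.1.** An *$r$-lift* of a set $P\subseteq\mathbb R^d$ is a description
$$P=\{x:\ (x,\xi)\in E\ \text{ for some }\xi\in\mathcal L(H_1)\times\dots\times\mathcal L(H_r)\},$$
where $E$ is a closed affine subspace. The lift is *finite* if all $H_k$ are finite-dimensional.

The sets with finite $r$-lifts are the projections of feasible sets of ordinary SOCO problems with $r$ cones.

**Definition 2.2.** Let $U$ be an open ball that meets $K$. We denote by $\ell(K,U)$ the least $r$ for which there are sets $K_j$ with finite $r$-lifts such that $K_j\cap U\to K\cap U$ in the Hausdorff distance. If there is no such $r$, then $\ell(K,U)=\infty$. For $p\in\partial K$ we put
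$$\ell_p(K)=\min_{U\ni p}\ell(K,U),\qquad \ell(K)=\sup_U\ell(K,U).$$

This definition involves only finite-dimensional problems. The next theorem turns it into an exact statement. Let $\Omega$ be the set of pairs $\omega=(p,y)$, where $p\in\partial K\cap U$ and $y$ is an outer unit normal of $K$ at $p$.

**Theorem 2.3.** *The following are equivalent.*

(a) *$\ell(K,U)\le r$.*

(b) *There are Hilbert spaces $H_k$ and maps $\xi_k:K\cap U\to\mathcal L(H_k)$ and $\sigma_k:\Omega\to\mathcal L(H_k)$ such that*
$$\langle p-x,y\rangle=\sum_{k=1}^r\langle\xi_k(x),\sigma_k(p,y)\rangle\qquad\text{for all }x\in K\cap U,\ (p,y)\in\Omega.\tag{2.1}$$

(c) *Some set $K'$ with an $r$-lift satisfies $K'\cap U=K\cap U$.*

*Proof.* See Appendix A. It combines the factorization theorem of Gouveia, Parrilo and Thomas [9] with a rescaling in the spirit of [5]. ∎

For a body $K$ we may take $U\supseteq K$, and then convexity forces $K'=K$ in (c). So $\ell(K)\le r$ holds exactly when $K$ has an $r$-lift, and exactly when $K$ is a Hausdorff limit of sets with finite $r$-lifts.

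The usual SOCO models of transcendental constraints use more cones as the accuracy increases [4, 8, 19]. For instance, Fawzi, Saunderson and Parrilo [8] approximate the logarithm on a compact interval with $O(\sqrt{\log(1/\epsilon)})$ semidefinite blocks of order two. They discretize an integral and spend one block on each quadrature node. In the following example all nodes share the same cones. The device of writing the integrand as a minimum is familiar from Kosaki's variational formula [12].

**Example 2.4.** Consider the cone
$$\mathcal K_n=\operatorname{cl}\Big\{(x_0,x_1,\dots,x_n,w):\ x_0,\dots,x_n>0,\ \sum_{i=1}^n x_i\log(x_i/x_0)\le w\Big\}.$$
Up to a linear isomorphism, $\mathcal K_1$ is the exponential cone. We claim that $\mathcal K_n$ has the $(n+1)$-lift
$$\begin{aligned}
&w=\sum_{i=1}^n(x_i-x_0)+\sum_{k=0}^n\mu_k,\qquad \sqrt t\,u_i(t)+\sqrt{1-t}\,v_i(t)=\sqrt{1-t}\,(x_i-x_0),\\
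&\|u_i\|^2\le x_i\mu_i\quad(1\le i\le n),\qquad \sum_{i=1}^n\|v_i\|^2\le x_0\mu_0,
\end{aligned}$$
where $u_i,v_i\in L^2(0,1)$ and all $x_k,\mu_k\ge0$.

For $x_0,x_i>0$, Taylor's formula gives
$$x_i\log(x_i/x_0)=x_i-x_0+\int_0^1\frac{(1-t)(x_i-x_0)^2}{tx_i+(1-t)x_0}\,dt.$$
By the Cauchy–Schwarz inequality, the integrand is the minimum of $u_i(t)^2/x_i+v_i(t)^2/x_0$ under the linear constraint. This proves the claim for positive coordinates.

If $x_i=0<x_0$, then $u_i=0$ and $v_i=-x_0$, so index $i$ contributes zero, as it should. If $x_0=0$, then $v_i=0$, and $u_i=x_i\sqrt{(1-t)/t}$ lies in $L^2$ only when $x_i=0$. The remaining condition is $w\ge0$, again as it should be.

Example 2.4 relies on a positive integral representation, which a general analytic convex function does not have. The next section gives a construction that needs none.

## 3. From Analytic Sets to SOCO

We first treat one boundary point and then pass to several patches.

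### 3.1. Derivation of an Operator Pencil

Let $H=\ell^2(\mathbb N^n)$, where $\mathbb N=\{0,1,2,\dots\}$. For $x\in(-1,1)^n$, let $\phi(x)=(x^\alpha)_{\alpha\in\mathbb N^n}\in H$ be the vector of all monomials, and let $e=\phi(0)$. Note that $\langle\phi(x),e\rangle=1$.

**Theorem 3.1.** *Suppose that $\partial K$ is analytic with positive curvature at $p$. There are affine coordinates $(x,w)\in\mathbb R^n\times\mathbb R$ with origin $p$, an open box $V=V'\times(-\eta,\eta)$ around the origin with $V'\subseteq(-\frac12,\frac12)^n$, and an analytic function $f:V'\to(-\eta,\eta)$ with $f(x)=\|x\|^2+O(\|x\|^3)$, for which the following holds. There is a pencil*
$$M(x,w)=wI+A_0+x_1A_1+\dots+x_nA_n$$
*of bounded self-adjoint operators on $H$ such that, for $(x,w)\in V$,*

(i) *$M(x,w)\phi(x)=(w-f(x))\,\phi(x)$;*

(ii) *$M(0,0)\succeq\frac34(I-ee^T)$;*

(iii) *$(x,w)\in K\iff w\ge f(x)\iff M(x,w)\succeq0$.*

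*Proof.* See Appendix B. ∎

Property (ii) says that the pencil is singular in only one direction at $p$. This is what allows us to replace it by a few Lorentz cones.

### 3.2. Representation with $d+1$ Cones

For a nonempty affine subspace $Z\subseteq H_1\oplus\dots\oplus H_r$, put
$$F_Z(\lambda)=\inf_{z\in Z}\ \sum_k\lambda_k\|z_k\|^2,\qquad\lambda\in\mathbb R^r_+.$$
This function is positively homogeneous of degree one. Such functions are studied in operator theory as the Bessmertnyĭ class [11]. The next lemma is a Hilbert space form of the SOCO representation of matrix-fractional functions in [15].

**Lemma 3.2.** *The set $\{(\lambda,w):\lambda\ge0,\ w\le F_Z(\lambda)\}$ has an $r$-lift. If $Z$ is finite-dimensional, the cones can be taken of dimension at most $\dim Z+3$.*

*Proof.* The lift is
$$\lambda_k,\mu_k\ge0,\qquad\|u_k\|^2\le\lambda_k\mu_k,\qquad w+\sum_k\mu_k=2\langle u,z\rangle\quad\text{for all }z\in Z.$$
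These conditions imply $2\langle u_k,z_k\rangle\le\lambda_k\|z_k\|^2+\mu_k$, and hence $w\le F_Z(\lambda)$.

Conversely, let $m$ be the point of least norm in the closure of the affine space $\{(\sqrt{\lambda_k}z_k)_k:z\in Z\}$. Put $u_k=\sqrt{\lambda_k}m_k$ and $\mu_k=\|m_k\|^2$. Then $\langle u,z\rangle=\|m\|^2=F_Z(\lambda)$ for all $z\in Z$, so the conditions hold with $w=F_Z(\lambda)$. Smaller values of $w$ are obtained by increasing $\mu_1$.

For the last assertion, replace $H_k$ by the span of the $k$-th components of the points of $Z$. ∎

**Theorem 3.3.** *Suppose that $\partial K$ is analytic with positive curvature at $p$. There are a simplex $\Delta=\operatorname{conv}\{v_0,\dots,v_d\}$ with $p$ in its interior and an affine subspace $Z\subseteq H^{d+1}$ such that*
$$K\cap\Delta=\Big\{\sum_{k=0}^d\lambda_kv_k:\ \lambda\ge0,\ \sum_{k=0}^d\lambda_k=1,\ \lambda_0\le F_Z(\lambda)\Big\}.\tag{3.1}$$
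*In particular, $K\cap\Delta$ has a $(d+1)$-lift.*

*Moreover, for each $N\ge1$ there is an affine subspace $Z_N\subseteq Z$ with $\dim Z_N<N^{d-1}$ and the following property. Replacing $Z$ by $Z_N$ in (3.1) gives a set that contains $K\cap\Delta$ and lies within distance $C2^{-N}$ of $K$, where $C$ does not depend on $N$.*

*Proof.* We use the coordinates of Theorem 3.1. Let $s_1,\dots,s_d$ be the vertices of a simplex in $\mathbb R^n$ with centroid $0$, and put
$$v_0=(0,-\tau),\qquad v_k=(\tau s_k,\tau)\quad(1\le k\le d).$$
Choose $\tau\in(0,\frac34)$ so small that $\Delta\subseteq V$ and $f(\tau s_k)<\tau$ for all $k$. Define
$$M_0=M(v_0)+ee^T,\qquad M_k=M(v_k)\quad(1\le k\le d).$$
Then $M_k\succeq0$ for $k\ge1$ by (iii), and $M_0\succeq(\frac34-\tau)I$ by (ii). For a point $q$ with barycentric coordinates $\lambda$,
$$M(q)=\sum_{k=0}^d\lambda_kM_k-\lambda_0\,ee^T.\tag{3.2}$$
Let $Z=\{(M_k^{1/2}z)_{k=0}^d:\ z\in H,\ \langle z,e\rangle=1\}$. For $q\in\Delta$, the quadratic form of $M(q)$ is nonnegative on $e^\perp$ by (3.2). It is nonnegative on $\{z:\langle z,e\rangle=1\}$ exactly when $\lambda_0\le F_Z(\lambda)$. Together with (iii), this proves (3.1).

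Define $Z_N$ in the same way, allowing only vectors $z$ supported on $\{\alpha:|\alpha|<N\}$. Since $F_{Z_N}\ge F_Z$, the new set contains $K\cap\Delta$. Let $q=(x,w)$ belong to the new set, and write $\phi(x)=\phi_N+\rho$, where $\phi_N$ collects the coordinates with $|\alpha|<N$. By (3.2) and (i),
$$0\le\langle M(q)\phi_N,\phi_N\rangle=(w-f(x))\|\phi_N\|^2+\langle M(x,f(x))\rho,\rho\rangle.$$
Here $\|\phi_N\|\ge1$ and $\|\rho\|^2\le\sum_{|\alpha|\ge N}4^{-|\alpha|}\le2^{n-N}$. The pencil is bounded on $V$, so $f(x)-w\le C'2^{-N}$. Thus $q$ either lies in $K$ or is within a constant multiple of $2^{-N}$ of the point $(x,f(x))\in K$. ∎

### 3.3. Representation with $d$ Cones

In (3.1), the variable $\lambda_0$ appears on both sides of the inequality. Solving for it saves one cone.

**Theorem 3.4.** *If $\partial K$ is analytic with positive curvature at $p$, then $\ell_p(K)\le d$.*

*Proof.* We keep the preceding notation. For $x$ near $0$, let $\lambda_k(x)>0$ be the barycentric coordinates of $q(x)=(x,f(x))$. Consider the positive semidefinite kernels
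$$\Theta_k(x,y)=\langle M_k\phi(x),\phi(y)\rangle,\qquad0\le k\le d.$$
By (i) and (3.2),
$$\sum_{k=0}^d\lambda_k(x)\Theta_k(x,y)=\lambda_0(x).$$
Since $\Theta_0(0,0)=1-\tau$, we have $|\Theta_0|<1$ on $W\times W$ for a small neighborhood $W$ of $0$. By the Schur product theorem, the kernels
$$\frac{\Theta_k}{1-\Theta_0}=\sum_{j\ge0}\Theta_k\Theta_0^{\,j},\qquad1\le k\le d,$$
are positive semidefinite on $W$. Write them as $\langle z_k(x),z_k(y)\rangle$, where each $z_k$ takes values in a Hilbert space. Then
$$\sum_{k=1}^d\lambda_k(x)\langle z_k(x),z_k(y)\rangle=\lambda_0(x),\qquad x,y\in W.$$
Let $Z'$ be the affine hull of the points $(z_k(y))_{k=1}^d$, $y\in W$. The last identity remains true with any $z\in Z'$ in place of $z(y)$, and it yields
$$\sum_{k=1}^d\lambda_k(x)\|z_k\|^2=\lambda_0(x)+\sum_{k=1}^d\lambda_k(x)\|z_k-z_k(x)\|^2.$$
Hence $F_{Z'}(\lambda_1(x),\dots,\lambda_d(x))=\lambda_0(x)$.

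Let $K'$ be the set of points whose barycentric coordinates satisfy
$$\lambda_1,\dots,\lambda_d\ge0,\qquad\lambda_0\le F_{Z'}(\lambda_1,\dots,\lambda_d).$$
By Lemma 3.2, $K'$ has a $d$-lift. The map $(s,x)\mapsto q=v_0+s(q(x)-v_0)$ is a local diffeomorphism at $(1,0)$, and the function $w-f(x)$, evaluated at $q$, has $s$-derivative $\tau>0$ there. So, near $p$, we have $q\in K$ exactly when $s\ge1$.

The barycentric coordinates of $q$ are $1-s+s\lambda_0(x)$ and $s\lambda_k(x)$ for $k\ge1$. By homogeneity, $q\in K'$ exactly when $1-s+s\lambda_0(x)\le s\lambda_0(x)$, which again means $s\ge1$. Thus $K'$ and $K$ agree near $p$, and Theorem 2.3 applies. ∎

### 3.4. Generalization to Multiple Patches

As in [10], we join local representations by taking a convex hull. Suppose that $P_1,\dots,P_m$ have the form (3.1), with data $v_{jk}$ and $Z^j$. Since each $F_{Z^j}$ is homogeneous,
$$\operatorname{conv}\bigcup_jP_j=\Big\{\sum_{j,k}\lambda_{jk}v_{jk}:\ \lambda\ge0,\ \sum_{j,k}\lambda_{jk}=1,\ \lambda_{j0}\le F_{Z^j}(\lambda_j)\ \text{for all }j\Big\}.\tag{3.3}$$
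By Lemma 3.2, this set has a lift with one cone for each vertex $v_{jk}$.

**Theorem 3.5.** *Let $K\subseteq\mathbb R^d$ be a body whose boundary is analytic with positive curvature everywhere. Then $\ell(K)<\infty$. More precisely, there are constants $r$ and $C$, depending only on $K$, such that:*

(i) *$K$ has an $r$-lift;*

(ii) *for every $0<\epsilon<\frac12$, some set $K_\epsilon\supseteq K$ within Hausdorff distance $\epsilon$ of $K$ has a finite $r$-lift whose cones have dimension at most $C\log^{d-1}(1/\epsilon)$.*

*Proof.* Cover $\partial K$ by the interiors of finitely many simplices $\Delta_1,\dots,\Delta_m$ from Theorem 3.3. Then $K=\operatorname{conv}\bigcup_j(K\cap\Delta_j)$, and (3.3) proves (i) with $r=m(d+1)$.

Now replace each $Z^j$ by $Z^j_N$. The resulting set contains $K$. It lies within distance $O(2^{-N})$ of $K$, because the distance to $K$ is a convex function. A choice $N=O(\log(1/\epsilon))$ proves (ii). ∎

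The same gluing covers boundaries with flat directions.

**Theorem 3.6.** *Suppose that, near $p$, the boundary $\partial K$ is analytic and its second fundamental form has constant rank $m$. Then $\ell_p(K)\le(d-m)(m+2)+1$.*

*Proof.* See Appendix C. ∎

## 4. From SOCO to Analytic Sets: Using the Optimal Partition

We now start from a factorization (2.1), whose factors are arbitrary and possibly discontinuous maps. Putting $x=p$ shows that $\xi(p)$ and $\sigma(p,y)$ are complementary. So each $\omega=(p,y)$ divides the cones into three classes:
$$\mathcal N=\{k:\xi_k(p)=0\},\quad\mathcal B=\{k:\xi_k(p)\ne0,\ \sigma_k(\omega)=0\},\quad\mathcal R=\{k:\xi_k(p)\ne0,\ \sigma_k(\omega)\ne0\}.$$
This is a coarse form, for the chosen pair, of the index-based optimal partition of SOCO used in [16]. For $k\in\mathcal R$, the equality case of the Cauchy–Schwarz inequality gives
$$\xi_k(p)=(a_k,u_k),\qquad\sigma_k(\omega)=\lambda_k(a_k,-u_k),\qquad\|u_k\|=a_k,\quad\lambda_k>0.\tag{4.1}$$

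There are only finitely many partitions. Once the partition and the multipliers $\lambda_k$ are fixed, the variables $u_k$ can be eliminated by a least squares problem, whose solution is analytic in $\lambda$. This leads to the following theorem.

**Theorem 4.1.** *Let $\ell(K,U)\le r<\infty$. Every nonempty relatively open subset of $\partial K\cap U$ contains a nonempty relatively open set $O$ with the following properties.*

(i) *$O$ is an analytic hypersurface.*

(ii) *There are an integer $0\le s\le r$, an analytic unit normal field $y$ on $O$, and an analytic map $\lambda:O\to(0,\infty)^s$ such that, for $p,p'\in O$ and $c>0$,*
$$\lambda(p')=c\,\lambda(p)\quad\Longrightarrow\quad\langle p'-p,y(p')\rangle=c\,\langle p-p',y(p)\rangle.\tag{4.2}$$

*Proof.* See Appendix D. ∎

We can now state the characterization. It makes no assumption on smoothness or curvature.

**Theorem 4.2.** *For every closed convex set $K\subseteq\mathbb R^d$ with nonempty interior, the relatively open sets*
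$$\{p\in\partial K:\ \ell_p(K)<\infty\}\qquad\text{and}\qquad\{p\in\partial K:\ \partial K\text{ is analytic near }p\}$$
*have the same closure. In particular, they coincide outside a closed nowhere dense subset of $\partial K$.*

*Proof.* The first set lies in the closure of the second by Theorem 4.1. In the second set, the rank of the second fundamental form is lower semicontinuous, so it is locally constant on a dense subset. That subset lies in the first set by Theorem 3.6. Finally, two open sets with the same closure can differ only on their boundaries, which are closed and nowhere dense. ∎

**Corollary 4.3.** *In every dimension $d\ge2$ there is a body with $C^\infty$, positively curved boundary for which $\ell_p=\infty$ at every boundary point. The constant $r$ in Theorem 3.5 cannot be bounded in terms of $d$ alone.*

*Proof.* Let $K$ have radial function $1+\delta\psi$, where $\psi$ is smooth and nowhere analytic on the sphere and $\delta>0$ is small. Theorem 4.2 gives the first assertion.

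Approximating $\psi$ by polynomials in the $C^2$ norm gives bodies that satisfy the hypothesis of Theorem 3.5 and converge to $K$. If they all had $r$-lifts, a diagonal sequence would give $\ell(K)\le r$, a contradiction. ∎

## 5. Counting the Cones

By (4.2), the slack $\langle p'-p,y(p')\rangle$ is symmetric, up to scaling, along each fiber of the map $\lambda/\|\lambda\|$. With fewer than $d$ cones, some fiber contains an arc. For the entropy function the slack is the Kullback–Leibler divergence, and we show that no such arc exists.

**Theorem 5.1.** *Let $K=\{(x,w)\in\mathbb R^n_+\times\mathbb R:\ \sum_ix_i\log x_i\le w\}$ and $d=n+1$. At every point $p$ of the graph over the open orthant,*
$$\ell_p(K)=\ell(K)=d.$$
*Hence Theorem 3.4 is sharp in every dimension.*

*Proof.* Example 2.4 with $x_0=1$ gives $\ell(K)\le d$. For the lower bound, see Appendix E. ∎

Since lifts restrict to affine slices, Theorem 2.3 also gives $\ell(\mathcal K_n)=n+1$. In particular, the exponential cone needs exactly two Lorentz cones.

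**Proposition 5.2.** *Suppose that $K_j\cap U\to K\cap U$, where each $K_j$ is a projection of the solution set of a linear matrix inequality of order at most $N$. Then $\operatorname{cl}(K\cap U)$ is semialgebraic.*

*Proof.* At most $N(N+1)/2$ auxiliary variables are needed, since their coefficient matrices can be taken linearly independent. So the compact sets $\operatorname{cl}(K_j\cap U)$ belong to one bounded semialgebraic family. Every Hausdorff limit of such a family is semialgebraic [14]. ∎

For example, the body $\{x_1^2+\dots+x_{d-1}^2+\cosh x_d\le2\}$ has arbitrarily accurate SOCO models with one fixed barrier parameter. The orders of any arbitrarily accurate SDO models of it tend to infinity.

**Remark 5.3.** There is also a separation in the opposite direction. Fawzi [7] proved that the cone of $3\times3$ positive semidefinite matrices has no finite lift. Saunderson's Ramsey bound [17, Lemma 4.4] gives this obstruction a form independent of the dimensions. It says that if a matrix indexed by the elements $i$ and the pairs $T$ of a finite set factors through $r$ Lorentz cones, and vanishes exactly when $i\in T$, then the size of the set is bounded in terms of $r$. For the body of trace-one $3\times3$ positive semidefinite matrices, the left side of (2.1) has such submatrices of every size [17, Example 1.3]. So this body has $\ell=\infty$ by Theorem 2.3.

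Table 1 summarizes the comparison.

| Set | Lorentz cones | SDO order |
|---|---|---|
| Exponential cone | $2$ | unbounded |
| Entropy epigraph in $n$ variables | $n+1$ | unbounded |
| Analytic, positively curved body that is not semialgebraic | bounded | unbounded |
| Body with nowhere analytic boundary | unbounded | unbounded |
| Trace-one $3\times3$ positive semidefinite matrices | unbounded | at most $3$ |

*Table 1. Resources needed for arbitrarily high accuracy.*

## 6. Conclusion

Each SOCO problem has an SDO representation, but SOCO with a bounded number of cones is not contained in SDO of bounded order, even approximately. Up to a nowhere dense part of the boundary, a bounded number of Lorentz cones describes locally exactly the analytic convex sets. At points of positive curvature, the worst-case number of cones equals the ambient dimension.

Two questions remain open here. We do not know whether $\ell_p(K)$ is finite at analytic points where the rank of the second fundamental form is not locally constant. We also do not know whether the dimension bound in Theorem 3.5 is optimal. This matters in computation, since the dimensions still determine the cost of each iteration.

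## Appendix A. Proof of Theorem 2.3

Steps 1–3 prove (a)⇒(b). Steps 4 and 5 close the cycle.

**Step 1.** Let $K_j$ be as in Definition 2.2, and put $C_j=\operatorname{cl}(K_j\cap U)$. For $x\in K\cap U$, choose $x_j\in K_j\cap U$ with $x_j\to x$.

For $\omega=(p,y)\in\Omega$, let $p_j$ be the point of $C_j$ nearest to $p+y$. The unique point of $\operatorname{cl}(K\cap U)$ nearest to $p+y$ is $p$, so $p_j\to p$. Put $y_j=p+y-p_j$ if $p_j\in U$, and $y_j=0$ otherwise. Then $y_j\to y$, and
$$\inf_{x'\in K_j}\langle p_j-x',y_j\rangle=0.$$
Indeed, suppose that $p_j\in U$ and $x'\in K_j$. Then $p_j+t(x'-p_j)\in C_j$ for small $t>0$, and the nearest point property gives $\langle p_j-x',y_j\rangle\ge0$. The infimum is zero because $p_j\in\operatorname{cl}K_j$.

In the lift of $K_j$, replace the product cone by its smallest face containing all feasible $\xi$, and work in the span of that face. Slater's condition then holds. The face is a product of Lorentz cones, rays and zero cones, so it is self-dual in its span. Conic duality therefore provides elements of the Lorentz cones with
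$$\langle p_j-x_j,y_j\rangle=\sum_{k=1}^r\langle\xi^j_k(x),\sigma^j_k(\omega)\rangle.\tag{A.1}$$
Here $\xi^j(x)$ is a lift of $x_j$, and $\sigma^j(\omega)$ is a dual optimal solution for the infimum above. Every term of (A.1) lies in $[0,\beta]$, where $\beta=(1+\operatorname{diam}U)\operatorname{diam}U$.

**Step 2.** Fix $j$ and $k$. Without changing the $k$-th term of (A.1), we arrange that the first coordinates of all $\xi^j_k(x)$ are at most $1$, and those of all $\sigma^j_k(\omega)$ are at most $\beta$. Let $\mathcal X$ and $\mathcal S$ be the convex hulls of these two families.

If one of $\mathcal X,\mathcal S$ misses the interior of the cone, it lies in a ray. The term then has the form $a(x)b(\omega)$ with $a,b\ge0$. If it vanishes identically, use zero factors. Otherwise $a$ is bounded, and we scale so that $\sup a=1$. Then $b\le\beta$, and we use the factors $(a(x),0)$ and $(b(\omega),0)$.

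If both sets meet the interior, then $\mathcal X$ is bounded. Choose a point of $\operatorname{cl}\mathcal X$ that maximizes $a^2-\|u\|^2$. A positive multiple $g$ of a Lorentz transformation preserves the cone and moves this point to $(1,0)$. Apply $g$ to $\mathcal X$ and $g^{-T}$ to $\mathcal S$. The point $(1,0)$ is still a maximizer, so first-order optimality gives $a\le1$ on $\mathcal X$. Pairing with $(1,0)$ shows that first coordinates in $\mathcal S$ are at most $\beta$.

**Step 3.** The first coordinates of the factors, and all inner products among their remaining components, are now bounded independently of $j$. By Tychonoff's theorem they converge pointwise along a subnet. For each $k$, the limiting inner products form a positive semidefinite kernel on the disjoint union of $K\cap U$ and $\Omega$. This kernel is the Gram kernel of vectors in a Hilbert space $H_k$. The cone inequalities and (A.1) pass to the limit, which proves (b).

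**Step 4.** Assume (b). Let $K'$ be the set with the $r$-lift defined by
$$E=\{(x,\xi):\ \langle p-x,y\rangle=\langle\xi,\sigma(p,y)\rangle\ \text{for all }(p,y)\in\Omega\}.$$
Then $K\cap U\subseteq K'$, and $\langle p-x,y\rangle\ge0$ for all $x\in K'$ and $(p,y)\in\Omega$.

Let $x\in U\setminus K$. The segment from $x$ to a point of $U\cap\operatorname{int}K$ crosses $\partial K$ at some $p\in U$. Any outer unit normal $y$ at $p$ satisfies $\langle p-x,y\rangle<0$. Hence $x\notin K'$, which proves (c).

**Step 5.** Assume (c). Choose finite sets $S_j\subseteq K\cap U$ converging to $K\cap U$, and lift each point of $S_j$. Replace $E$ by the affine hull of the lifted points, and each $H_k$ by the span of their components in $H_k$. This is a finite $r$-lift of a set $K_j$ with $S_j\subseteq K_j\subseteq K'$. Therefore $K_j\cap U\to K\cap U$, which proves (a). ∎

## Appendix B. Proof of Theorem 3.1

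**Step 1.** Choose affine coordinates in which $K$ is given near $p=0$ by $w\ge f(x)$, where
$$f(x)=\|x\|^2+g(x),\qquad g(x)=\sum_{|\alpha|\ge3}c_\alpha x^\alpha.$$
Rescaling the coordinates replaces $f(x)$ by $\delta^{-2}f(\delta x)$, and hence $c_\alpha$ by $\delta^{|\alpha|-2}c_\alpha$. Taking $\delta$ small, we may assume that
$$\sum_\alpha(1+|\alpha|)\,|c_\alpha|\le\tfrac14.\tag{B.1}$$

**Step 2.** We use the hereditary functional calculus, as in Agler [1]. Let $T_i$ be the backward shift on $H$ in the $i$-th index. Then $\|T_i\|=1$ and $T_i\phi(x)=x_i\phi(x)$. For a real power series $s(x,y)=\sum s_{\alpha\beta}x^\alpha y^\beta$ with $\|s\|_1=\sum|s_{\alpha\beta}|<\infty$, put
$$\widehat s=\sum_{\alpha,\beta}s_{\alpha\beta}\,(T^\beta)^*T^\alpha.$$
Then $\|\widehat s\|\le\|s\|_1$, and $\widehat s$ is self-adjoint if $s(x,y)=s(y,x)$. Moreover,
$$\langle\widehat s\,\phi(x),\phi(y)\rangle=s(x,y)\,\langle\phi(x),\phi(y)\rangle.\tag{B.2}$$

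**Step 3.** Define
$$f_i(x,y)=\int_0^1\partial_if\big(tx+(1-t)y\big)\,dt\quad(1\le i\le n),\qquad f_0(x,y)=f(x)-\sum_{i=1}^nx_if_i(x,y).$$
The functions $f_1,\dots,f_n$ are symmetric in $x$ and $y$. So is $f_0$, because $f(x)-f(y)=\sum_i(x_i-y_i)f_i(x,y)$.

Define $g_0,\dots,g_n$ from $g$ in the same way. Since $\|(tx+(1-t)y)^\alpha\|_1=1$ for $0\le t\le1$, we have $\|g_i\|_1\le\sum_\alpha\alpha_i|c_\alpha|$ for $i\ge1$. By (B.1), $\|g_0\|_1\le\frac14$. Also,
$$f_i=x_i+y_i+g_i\quad(1\le i\le n),\qquad f_0=-\langle x,y\rangle+g_0.$$
Thus the operators $A_i=-\widehat{f_i}$, $0\le i\le n$, are bounded and self-adjoint. By (B.2),
$$\langle M(x,w)\phi(x),\phi(y)\rangle=(w-f(x))\,\langle\phi(x),\phi(y)\rangle.$$
The vectors $\phi(y)$, $y\in(-1,1)^n$, span a dense subspace of $H$. This proves (i).

**Step 4.** We have $M(0,0)=\sum_iT_i^*T_i-\widehat{g_0}$. The operator $\sum_iT_i^*T_i$ is diagonal, and its entry at $\alpha$ is the number of nonzero components of $\alpha$. So the quadratic form of $M(0,0)$ is at least $\frac34\|z\|^2$ on $e^\perp$. Since $M(0,0)e=0$ by (i), this proves (ii).

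**Step 5.** By continuity in norm, the quadratic form of $M(x,f(x))$ is nonnegative on $e^\perp$ for all small $x$. This operator annihilates $\phi(x)$, and $H=\mathbb R\phi(x)+e^\perp$. Hence $M(x,f(x))\succeq0$, and so $M(x,w)\succeq0$ whenever $w\ge f(x)$. If $w<f(x)$, then (i) exhibits a negative eigenvalue. This proves (iii) on a sufficiently small box $V$. ∎

## Appendix C. Proof of Theorem 3.6

If $m=0$, then $K$ is a half-space near $p$. If $m=n$, then Theorem 3.4 applies. So let $0<m<n$.

**Step 1.** Write $K$ near $p=0$ as $\{w\ge f(x)\}$ with $\nabla f(0)=0$. Choose linear coordinates $x=(x',x'')\in\mathbb R^m\times\mathbb R^{n-m}$ and a small convex open neighborhood $W$ of $0$, on which $\nabla^2f$ has rank $m$ and $\nabla^2_{x'x'}f$ is positive definite.

The map $\Psi(x)=(\nabla_{x'}f(x),x'')$ is an injective local diffeomorphism on $W$. Take a product of open balls $A\times B\subseteq\Psi(W)$ centered at $0$. The map $\nabla f\circ\Psi^{-1}$ has rank $m$ and the form $(a,b)\mapsto(a,h(a,b))$. Hence $h$ does not depend on $b$ on $A\times B$.

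**Step 2.** Let $b_0,\dots,b_{n-m}\in B$ be the vertices of a simplex with $0$ in its interior. For $x$ near $0$, write $\Psi(x)=(a,\sum_j\theta_jb_j)$ with $\theta_j\ge0$ and $\sum_j\theta_j=1$. Put $x^j=\Psi^{-1}(a,b_j)$.

By Step 1, the gradient of $f$ takes one value $\gamma$ at all the $x^j$. So these points minimize the convex function $f-\langle\gamma,\cdot\rangle$ on $W$, and $\bar x=\sum_j\theta_jx^j$ minimizes it too. Thus $\Psi(\bar x)=\Psi(x)$, which gives $\bar x=x$ and
$$(x,f(x))=\sum_j\theta_j\,(x^j,f(x^j)).\tag{C.1}$$

**Step 3.** As $x\to0$, the point $(x^j,f(x^j))$ tends to a point $p_j$ of the slice $K\cap\{x''=b_j\}$. This slice has dimension $m+1$, and its relative boundary is analytic with positive curvature at $p_j$. Let $P_j$ be the patch of the slice at $p_j$ given by Theorem 3.3. Choose $o\in\operatorname{int}K$ and put
$$K'=\operatorname{conv}\big(\{o\}\cup P_0\cup\dots\cup P_{n-m}\big)\subseteq K.$$
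By (C.1), $K'$ contains a neighborhood of $p$ in $\partial K$. Every point of $K$ close to $p$ lies on a segment from $o$ to a boundary point close to $p$. So $K'$ and $K$ agree near $p$. Formula (3.3), with one more nonnegative weight for $o$, gives a lift of $K'$ with $(d-m)(m+2)+1$ cones. ∎

## Appendix D. Proof of Theorem 4.1

We use the following standard fact about globally subanalytic sets. It combines definable choice with analytic cell decomposition in the structure $\mathbb R_{\rm an}$; see [6].

> Let $\mathcal Z$ be a subset of a compact box, defined by finitely many equations and weak inequalities that are analytic near the box. Let $\Sigma$ be a coordinate projection of $\mathcal Z$. Then $\Sigma$ is a finite union of embedded analytic submanifolds, on each of which the projection $\mathcal Z\to\Sigma$ has an analytic section.

**Step 1.** Take a factorization (2.1). Fix a partition $\Pi=(\mathcal N,\mathcal B,\mathcal R)$, and let $\Omega_\Pi$ be the set of $\omega\in\Omega$ that produce it. To each $\omega=(p,y)\in\Omega_\Pi$, attach the data $a$, $u$, $\lambda$ of (4.1), indexed by $\mathcal R$. On $\mathcal H=\bigoplus_{k\in\mathcal R}H_k$, write
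$$\langle u,u'\rangle_\lambda=\sum_{k\in\mathcal R}\lambda_k\langle u_k,u'_k\rangle.$$
For $\omega,\omega'\in\Omega_\Pi$, the terms $\langle\xi_k(p),\sigma_k(\omega')\rangle$ with $k\notin\mathcal R$ vanish. Therefore
$$\langle p'-p,y'\rangle=\sum_{k\in\mathcal R}\lambda'_ka_ka'_k-\langle u,u'\rangle_{\lambda'}.$$

Let $\mathcal P$ be the linear span of the vectors $((1,p,a),u)$, $\omega\in\Omega_\Pi$. We write its elements as $(X,u)$, with $X=(t,x,a)\in\mathbb R\times\mathbb R^d\times\mathbb R^{\mathcal R}$. By linearity, for every $\omega'\in\Omega_\Pi$,
$$\langle tp'-x,y'\rangle=\sum_{k\in\mathcal R}\lambda'_ka_ka'_k-\langle u,u'\rangle_{\lambda'}\qquad\text{for all }(X,u)\in\mathcal P.\tag{D.1}$$

**Step 2.** We eliminate $u$. Let $\mathcal E$ be the projection of $\mathcal P$ to the finite-dimensional component $X$. Choose a linear map $L:\mathcal E\to\mathcal H$ with $(X,LX)\in\mathcal P$, and let $W$ be the closure of $\{z:(0,z)\in\mathcal P\}$.

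For $\lambda\in(0,\infty)^{\mathcal R}$, let $L_\lambda X$ be the element of $LX+W$ that is $\lambda$-orthogonal to $W$. If $J:W\to\mathcal H$ is the inclusion and $\Lambda=\bigoplus_k\lambda_kI$, then
$$L_\lambda=L-J(J^*\Lambda J)^{-1}J^*\Lambda L.$$
The operator $J^*\Lambda J$ is boundedly invertible and linear in $\lambda$, so $L_\lambda$ is analytic in $\lambda$. Define a symmetric bilinear form on $\mathcal E$ by
$$Q_\lambda(X,X')=\sum_{k\in\mathcal R}\lambda_ka_ka'_k-\langle L_\lambda X,L_\lambda X'\rangle_\lambda.$$
Its coefficients are analytic in $\lambda$, and $Q_{c\lambda}=cQ_\lambda$ for $c>0$. If $\mathcal R=\emptyset$, then $Q=0$.

Let $\omega'\in\Omega_\Pi$ and $X'=(1,p',a')$. Taking $X=0$ in (D.1) shows that $u'$ is $\lambda'$-orthogonal to $W$. So $u'=L_{\lambda'}X'$, and (D.1) becomes
$$Q_{\lambda'}(X,X')=\langle tp'-x,y'\rangle\qquad\text{for all }X=(t,x,a)\in\mathcal E.\tag{D.2}$$
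The derivatives of $L_\lambda X'$ with respect to $\lambda$ lie in $W$. Hence the derivative of $Q_\lambda(X',X')$ in $\lambda_k$ at $\lambda'$ equals $(a_k')^2-\|u_k'\|^2$. By (4.1),
$$\frac{\partial}{\partial\lambda_k}Q_\lambda(X',X')\Big|_{\lambda=\lambda'}=0\qquad(k\in\mathcal R).\tag{D.3}$$

**Step 3.** For $m\ge1$, let $\mathcal Z_{\Pi,m}$ be the set of *all* tuples $(p',y',a',\lambda')$ that satisfy
$$\|p'\|\le m,\quad\|y'\|=1,\quad\|a'\|\le m,\quad\lambda'\in[1/m,m]^{\mathcal R},\quad X'=(1,p',a')\in\mathcal E,$$
together with (D.2) and (D.3). Since (D.2) need only be imposed on a basis of $\mathcal E$, the quoted fact applies. Let $\Sigma_{\Pi,m}$ be the projection of $\mathcal Z_{\Pi,m}$ to $p'$. By Step 2, the countably many compact sets $\Sigma_{\Pi,m}$ cover $\partial K\cap U$.

On $\mathcal Z_{\Pi,m}$, equation (D.2) gives $Q_{\lambda'}(X',X')=0$. Differentiate this along a $C^1$ curve in $\mathcal Z_{\Pi,m}$. By (D.3), we obtain $Q_{\lambda'}(\dot X',X')=0$. Since $\dot X'=(0,\dot p',\dot a')\in\mathcal E$, equation (D.2) now gives
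$$\langle\dot p',y'\rangle=0.$$
So, on each submanifold supplied by the quoted fact, the component $y'$ of the section is a unit normal field. In particular, each of these submanifolds has dimension at most $d-1$.

**Step 4.** Let a nonempty relatively open subset of $\partial K\cap U$ be given. It is locally compact, so by Baire's theorem it has a nonempty open subset contained in one $\Sigma_{\Pi,m}$. This subset is covered by finitely many embedded submanifolds, which are locally closed sets. A locally closed set with empty interior is nowhere dense. Hence one of the submanifolds, say $S$, contains a nonempty open subset $O$ of the given set.

The set $O$ is a topological manifold of dimension $d-1$, and $\dim S\le d-1$. By invariance of domain, $\dim S=d-1$ and $O$ is open in $S$. This proves (i).

Let $(y(p),a(p),\lambda(p))$ be the analytic section on $O$, and put $s=|\mathcal R|$ and $X(p)=(1,p,a(p))$. If $\lambda(p')=c\lambda(p)$, then (D.2) gives
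$$\langle p'-p,y(p')\rangle=Q_{\lambda(p')}(X(p),X(p'))=c\,Q_{\lambda(p)}(X(p'),X(p))=c\,\langle p-p',y(p)\rangle.$$
This proves (ii). ∎

## Appendix E. Proof of Theorem 5.1

We use the following case of a theorem of Ax [3, Theorem 3].

> If $m\ge1$ and $h_1,\dots,h_m\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(h_1,\dots,h_m,e^{h_1},\dots,e^{h_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

Suppose that $\ell_p(K)\le n$. Theorem 4.1 gives an open piece $O$ of the graph over the open orthant, with $s\le n$.

**Step 1.** For $P=(x,g)$ and $P'=(x',g')$ in $\mathbb C^{2n}$, define the polynomial
$$D(P,P')=\sum_{i=1}^n\big(x_i(g_i-g_i')-x_i+x_i'\big).$$
For positive $x,x'$ with $g=\log x$ and $g'=\log x'$, this is the Kullback–Leibler divergence, which is positive when $x\ne x'$. If $q,q'\in O$ lie over $x,x'$, then $\langle q'-q,y(q')\rangle$ equals $D(P,P')$ times a nonzero factor that depends only on $q'$.

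If $s=0$, then (4.2) holds for every $c>0$. This forces the divergence to vanish for all pairs of points of $O$, which is impossible. So $1\le s\le n$, and $\lambda/\|\lambda\|$ maps the $n$-dimensional manifold $O$ to a sphere of dimension less than $n$. By the rank theorem, applied at a point of maximal rank, this map is constant on an injective analytic arc.

Let $x(t)$ be the projection of that arc, and put $P(t)=(x(t),\log x(t))$. By (4.2), there is a nowhere vanishing function $\rho$ with
$$\rho(t')\,D(P(t),P(t'))=\rho(t)\,D(P(t'),P(t))\qquad\text{for all }t,t'.\tag{E.1}$$
Fix $t_0$. For $t\ne t_0$, equation (E.1) gives $\rho(t)=R(P(t))$, where
$$R(P)=\rho(t_0)\,\frac{D(P,P(t_0))}{D(P(t_0),P)}.$$
This rational function is defined and nonzero at every $P(t)$ with $t\ne t_0$.

**Step 2.** Let $Y\subseteq\mathbb C^{2n}$ be the Zariski closure of the arc $P(t)$. Since the arc is analytic and connected, $Y$ is irreducible. Its dimension is the transcendence degree of $\mathbb C(x(t),\log x(t))$ over $\mathbb C$.

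The arc with $P(t_0)$ removed is Zariski dense in $Y$, so it contains a smooth point $P^*=P(t^*)$ of $Y$. By the same density, (E.1) extends to the identity
$$R(P')\,D(P,P')=R(P)\,D(P',P)$$
for $P,P'\in Y$ near $P^*$.

Put $\theta=\sum_i(x_i\,dg_i-dx_i)$. At $P=P'$, both $D(P,P')$ and $D(P',P)$ vanish, and their differentials in $P$ are $\theta$ and $-\theta$. Differentiating the identity along $Y$ therefore gives $2R\theta=0$. So $\theta$ vanishes on $Y$ near $P^*$, and the form
$$d\theta=\sum_idx_i\wedge dg_i$$
vanishes on the tangent space $T_{P^*}Y$.

**Step 3.** Put $h_i(t)=\log x_i(t)-\log x_i(t^*)$, and let $m\ge1$ be the dimension of the $\mathbb Q$-span of $h_1,\dots,h_n$. Let
$$A=\Big\{a\in\mathbb Z^n:\ \sum_ia_ih_i\equiv0\Big\},\qquad V=A^\perp\subseteq\mathbb R^n.$$
Then $\dim V=m$. For $a\in A$, the rational functions $\sum_ia_ig_i$ and $\prod_ix_i^{a_i}$ are constant on the arc, and hence on $Y$ near $P^*$. Thus $T_{P^*}Y$ lies in the complexification of
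$$\operatorname{diag}(x(t^*))\,V\times V.$$
Because $\operatorname{diag}(x(t^*))$ is positive definite, $d\theta$ is nondegenerate on this space of dimension $2m$. A subspace on which $d\theta$ vanishes therefore has dimension at most $m$. By Step 2, $\dim Y\le m$.

On the other hand, apply Ax's theorem to $m$ linearly independent functions among the $h_i$, expanded at $t^*$. It gives $\dim Y\ge m+1$. This contradiction proves $\ell_p(K)\ge n+1=d$. ∎

## References

[1] J. Agler, On the representation of certain holomorphic functions defined on a polydisc, *Oper. Theory Adv. Appl.* 48 (1990), 47–66.

[2] F. Alizadeh and D. Goldfarb, Second-order cone programming, *Math. Program.* 95 (2003), 3–51.

[3] J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971), 252–268.

[4] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001), 193–205.

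[5] J. Briët, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, *Math. Program.* 153 (2015), 179–199.

[6] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.

[7] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Math. Program.* 175 (2019), 109–118.

[8] H. Fawzi, J. Saunderson and P. A. Parrilo, Semidefinite approximations of the matrix logarithm, *Found. Comput. Math.* 19 (2019), 259–296.

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013), 248–264.

[10] J. W. Helton and J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, *SIAM J. Optim.* 20 (2009), 759–791.

[11] D. S. Kalyuzhnyĭ-Verbovetzkiĭ, On the Bessmertnyĭ class of homogeneous positive holomorphic functions of several variables, *Oper. Theory Adv. Appl.* 149 (2004), 255–289.

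[12] H. Kosaki, Relative entropy of states: a variational expression, *J. Operator Theory* 16 (1986), 335–348.

[13] G. Li and K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089, 2026.

[14] J.-M. Lion and P. Speissegger, A geometric proof of the definability of Hausdorff limits, *Selecta Math.* 10 (2004), 377–390.

[15] M. S. Lobo, L. Vandenberghe, S. Boyd and H. Lebret, Applications of second-order cone programming, *Linear Algebra Appl.* 284 (1998), 193–228.

[16] P. Sampourmahani, M. Mohammadisiahroudi and T. Terlaky, On semidefinite representations of second-order conic optimization problems, arXiv preprint, January 2023.

[17] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.* 30 (2020), 1033–1047. Numbering as in arXiv:1902.06401.

[18] C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121, 2025.

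[19] Q. Ye and W. Xie, Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs, arXiv:2106.09123, 2021.
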